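\documentclass{amsproc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{ad}}

\begin{document}
\title[Optimal Control of the Two-Phase Membrane]{A Short Proof of Existence and Convergence in Optimal Control of the Two-Phase Membrane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Bozorgnia and Kungurtsev on the optimal control of the two-phase membrane problem, with a quadratic tracking cost and a positive weight on the control. The problem and its regularizations have optimal pairs, and the regularized pairs converge along a subsequence, strongly in $L^2\times H^1$, to an optimal pair of the original problem. The proof rests on one energy estimate and one compactness argument, which gives existence and convergence together. It is valid on every bounded open set. We also derive the optimality system for symmetric regularizations, and show by a one-dimensional example that optimal pairs need not be unique.
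\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Notation}
The following conventions and assumptions hold in all sections.
\begin{itemize}
\item $\Omega$ is a bounded open subset of $\mathbb{R}^n$, $n\ge1$.
\item $f_\pm\in L^\infty(\Omega)$ are non-negative, $g\in H^1(\Omega)$, $z\in L^2(\Omega)$, and $\lambda>0$.
\item $\chi_D$ is the characteristic function of $D$, and $v^\pm=\max(\pm v,0)$.
\item $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the inner product of $L^2(\Omega)$.
\item $\|h\|_{-1}=\sup\{(h,w): w\in H^1_0(\Omega),\ \|\nabla w\|\le1\}$ for $h\in L^2(\Omega)$.
\end{itemize}

\bigskip

The two-phase membrane equation describes, for example, the temperature of a body that is cooled where it is too warm and heated where it is too cold. Bozorgnia and Kungurtsev \cite{BK} asked how to adjust the strength of the cooling and heating so as to approach a prescribed profile $z$. Their problem has three ingredients.
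\begin{itemize}
\item[a)] The control $\phi$ belongs to $\Uad=\{\phi\in L^2(\Omega): -f_-\le\phi\le f_+\}$.
\item[b)] The state $u=T(\phi)$ solves
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
\Delta u=(f_+-\phi)\chi_{\{u>0\}}-(f_-+\phi)\chi_{\{u<0\}} & \text{in }\Omega,\\
u=g & \text{on }\partial\Omega.
\end{array}
\right.
\end{equation}
\item[c)] The cost is $J(\phi)=\frac12\|T(\phi)-z\|^2+\frac\lambda2\|\phi\|^2$.
\end{itemize}
\textbf{Problem $(P)$} is to minimize $J$ over $\Uad$. Smoothing the characteristic functions on a scale $\eps>0$ gives Problem $(P^\eps)$, defined in Section~\ref{sec:setting}. The main theorem of \cite{BK}, Theorem 4.5 there, states that $(P^\eps)$ has an optimal pair and that, as $\eps\to0$, a subsequence of these pairs converges strongly in $L^2(\Omega)\times H^1(\Omega)$ to an optimal pair of $(P)$.

The argument in \cite{BK} uses comparison principles, Calder\'on--Zygmund estimates and convergence of energies. Weak compactness is applied separately to solve $(P)$, to remove the regularization for a fixed control, to solve $(P^\eps)$, and to pass from $(P^\eps)$ to $(P)$. The last step also appeals to uniqueness of the optimal pair of $(P)$.

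Another route is available. The energy associated with \eqref{state} can be written as
\[
\int_\Omega\Big(\frac12|\nabla v|^2+f_+v^++f_-v^--\phi v\Big)dx,
\]
which is the energy of a variational inequality of the second kind. The control of variational inequalities by smoothing goes back to Barbu \cite{Ba}; for the second kind see \cite{DR,Gw,HS,MW}. Meyer and Weymuth \cite{MW} treat this energy with $f_\pm=1$ and $g=0$, without control constraints. The closest argument we know is that of Gwinner \cite{Gw}, given for a parameter identification problem. It starts from the existence theory for the inequality and estimates the regularization error. It then obtains minimizers of the original and the regularized problems, and proves convergence in three further steps, with a second comparison of the two inequalities. To apply that scheme here, one must also recover \eqref{state} from the inequality and improve the convergence of the controls to the norm that appears in the cost.

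In this work we treat \eqref{state} as the member $\eps=0$ of the regularized family and subtract any two members directly. The constraints defining $\Uad$ say exactly that the two coefficients in the equation are non-negative. Together with a scalar inequality, this gives one estimate (Lemma~\ref{key}) for changes in both $\phi$ and $\eps$. The estimate constructs $T$, proves its Lipschitz continuity, and turns weak convergence of controls into strong convergence of states. One chain of inequalities, \eqref{chain}, then gives existence for $(P)$, existence for $(P^\eps)$, optimality of the limit, and strong convergence. We need no variational inequality, comparison principle or $L^p$ estimate, and we never pass to the limit in the equation along a sequence of controls.

The tools are classical. The rate $\sqrt\eps$ for smoothing is well known, see \cite{HHZ} and \cite[Theorem 3.10]{Gw}. Comparing two regularization parameters to obtain a Cauchy sequence is the usual method for Yosida approximations \cite{Br}. The treatment of the set $\{u=0\}$ is standard for obstacle-type problems \cite{PSU}, and stability of the two-phase problem with respect to its coefficients was studied in \cite{Bo}. The use of the compact embedding $L^2\subset H^{-1}$ and of the control cost to obtain strong convergence is also standard, see for instance the proof of \cite[Lemma 4.3]{MW}. Our contribution is the reduction of the theorem to Lemma~\ref{key} and \eqref{chain}.

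The paper is organized as follows. Section~\ref{sec:setting} lists the textbook facts we use and defines the regularized problems. Section~\ref{sec:state} contains the estimate and the construction of the states. In Section~\ref{sec:opt} we prove the main result, Theorem~\ref{main}. It contains \cite[Theorem 4.5]{BK}, and requires no smoothness of $\partial\Omega$, sign change of $g$, or symmetry of the smoothing. Two complements follow, neither of which is used in its proof. The first is the optimality system for a symmetric smoothing. The second is an example in which the uniqueness of optimal pairs announced in \cite{BK} fails.

\section{Background and Problem Setting}\label{sec:setting}

\subsection{Standard facts}
Besides elementary Hilbert space theory and integration, the proof of the main theorem uses the following facts, for which we refer to \cite{GT}.
\begin{itemize}
\item[(F1)] (Poincar\'e) $\|w\|\le C_\Omega\|\nabla w\|$ for $w\in H^1_0(\Omega)$. Hence $\|h\|_{-1}\le C_\Omega\|h\|$.
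\item[(F2)] (Rellich) The embedding $H^1_0(\Omega)\subset L^2(\Omega)$ is compact. By duality, $h_k\rightharpoonup0$ in $L^2(\Omega)$ implies $\|h_k\|_{-1}\to0$.
\item[(F3)] If $u\in H^1(\Omega)$ and $\Delta u\in L^2(\Omega)$, then $\Delta u=0$ a.e.\ on $\{u=0\}$.
\end{itemize}
For (F3), recall that $u\in H^2_{\rm loc}(\Omega)$ by \cite[Theorem 8.8]{GT}, and that the gradient of a Sobolev function vanishes a.e.\ on its zero set \cite[Lemma 7.7]{GT}. Apply the latter to $u$ and then to each $\partial_iu$.

\subsection{The state equation and its regularization}
For $\eps>0$, let $\chi^\eps$ be any smooth non-decreasing function that equals $0$ on $(-\infty,-\eps]$ and $1$ on $[\eps,\infty)$. Put $\chi^0=\chi_{(0,\infty)}$. For $\eps\ge0$ and $\phi\in\Uad$, a \emph{state for $(\eps,\phi)$} is a function $u\in g+H^1_0(\Omega)$ that satisfies
\begin{equation}\label{reg}
\Delta u=(f_+-\phi)\,\chi^\eps(u)-(f_-+\phi)\,\chi^\eps(-u)\quad\text{in }\Omega
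\end{equation}
in the weak sense. For $\eps=0$ this is \eqref{state}. Theorem~\ref{wellposed} will show that there is exactly one state, denoted by $T^\eps(\phi)$.

\medskip
\noindent\textbf{Problem $(P^\eps)$.} Minimize over $\Uad$ the functional
\[
J^\eps(\phi)=\frac12\|T^\eps(\phi)-z\|^2+\frac\lambda2\|\phi\|^2 .
\]
A minimizer together with its state is an \emph{optimal pair}. In this notation $T^0=T$, $J^0=J$, and $(P^0)$ is $(P)$.

\section{Existence and Properties of the State}\label{sec:state}

For $\eps,\delta\ge0$ set
\[
d(\eps,\delta)=
\left\{
\begin{array}{ll}
0 & \text{if }\eps=\delta,\\
\eps+\delta & \text{if }\eps\ne\delta,
\end{array}
\right.
\qquad F=\int_\Omega(f_++f_-)\,dx .
\]

\begin{lemma}\label{key}
Let $\eps,\delta\ge0$ and $\phi,\psi\in\Uad$. Let $u$ be a state for $(\eps,\phi)$ and $v$ a state for $(\delta,\psi)$. Then
\begin{equation}\label{est}
\|\nabla(u-v)\|^2\le\|m\,(\phi-\psi)\|_{-1}^2+2F\,d(\eps,\delta),
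\end{equation}
where $m=\chi^\delta(v)+\chi^\delta(-v)$ takes values in $[0,2]$ and depends only on $\delta$ and $v$.
\end{lemma}

\begin{proof}
For all real $s,t$ we have
\begin{equation}\label{scalar}
\big(\chi^\eps(s)-\chi^\delta(t)\big)(s-t)\ge-d(\eps,\delta).
\end{equation}
For $\eps=\delta$ this is monotonicity. Let $\eps\ne\delta$ and, by symmetry, $s\ge t$. If $s>\eps$ or $t<-\delta$, both factors are non-negative. Otherwise $0\le s-t\le\eps+\delta$, and the first factor is at least $-1$. This proves \eqref{scalar}.

The function $w=u-v\in H^1_0(\Omega)$ satisfies
\[
\Delta w=(f_+-\phi)\big[\chi^\eps(u)-\chi^\delta(v)\big]
-(f_-+\phi)\big[\chi^\eps(-u)-\chi^\delta(-v)\big]-m(\phi-\psi).
\]
Test with $-w$, and use \eqref{scalar} with $(s,t)=(u,v)$ and with $(s,t)=(-u,-v)$. The coefficients $f_+-\phi$ and $f_-+\phi$ are non-negative and add up to $f_++f_-$, so
\[
\|\nabla w\|^2\le F\,d(\eps,\delta)+\big(m(\phi-\psi),w\big).
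\]
The last term is at most $\frac12\|m(\phi-\psi)\|_{-1}^2+\frac12\|\nabla w\|^2$, and \eqref{est} follows.
\end{proof}

\begin{theorem}\label{wellposed}
For every $\eps\ge0$ and $\phi\in\Uad$ there is exactly one state $T^\eps(\phi)$. For all $\phi,\psi\in\Uad$,
\begin{equation}\label{lip}
\|T^\eps(\phi)-T^\eps(\psi)\|_{H^1}\le C\|\phi-\psi\|,
\qquad
\|T^\eps(\phi)-T(\phi)\|_{H^1}\le C\sqrt{F\eps},
\end{equation}
where $C$ depends only on $\Omega$.
\end{theorem}

\begin{proof}
Uniqueness and \eqref{lip} follow from Lemma~\ref{key} and (F1), so only existence has to be shown.

For $\eps>0$, the function $\Phi(t)=\int_{-\infty}^t\chi^\eps(s)\,ds$ is non-negative, convex, Lipschitz and $C^1$. Hence
\[
v\mapsto\int_\Omega\Big(\frac12|\nabla v|^2+(f_+-\phi)\Phi(v)+(f_-+\phi)\Phi(-v)\Big)dx
\]
is convex, continuous and coercive on $g+H^1_0(\Omega)$. It therefore has a minimizer, and its Euler--Lagrange equation is \eqref{reg}.

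For $\eps=0$, note that $u_k=T^{1/k}(\phi)$ is a Cauchy sequence in $H^1(\Omega)$ by \eqref{est}. Let $u\in g+H^1_0(\Omega)$ be its limit, and pass to a subsequence that converges a.e. Since $|\Delta u_k|\le f_++f_-$, we have $\Delta u\in L^2(\Omega)$ and $\Delta u_k\rightharpoonup\Delta u$ in $L^2(\Omega)$. On $\{u\ne0\}$ we have $\chi^{1/k}(\pm u_k)\to\chi^0(\pm u)$ a.e., so \eqref{state} holds a.e.\ on this set by dominated convergence. On $\{u=0\}$ both sides of the equation vanish a.e., by (F3).
\end{proof}

\section{Existence and Approximation of Optimal Pairs}\label{sec:opt}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $\Omega$ be bounded and open, $0\le f_\pm\in L^\infty(\Omega)$, $g\in H^1(\Omega)$, $z\in L^2(\Omega)$ and $\lambda>0$.
\begin{itemize}
\item[(i)] For every $\eps\ge0$, Problem $(P^\eps)$ has an optimal pair.
\item[(ii)] Let $\eps_k\to0$, and let $(\phi_k,u_k)$ be any optimal pair of $(P^{\eps_k})$. Then a subsequence of $(\phi_k,u_k)$ converges strongly in $L^2(\Omega)\times H^1(\Omega)$ to an optimal pair of $(P)$.
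\end{itemize}
\end{theorem}

\begin{proof}
We prove both parts at once. For (i), put $\eps_k=\eps$ and let $\phi_k$ be a minimizing sequence for $J^\eps$. For (ii), put $\eps=0$. In both cases $d(\eps_k,\eps)\to0$ and $J^{\eps_k}(\phi_k)\le\inf_{\Uad}J^{\eps_k}+o(1)$.

The set $\Uad$ is non-empty, bounded, closed and convex in $L^2(\Omega)$. Thus $\phi_k\rightharpoonup\phi^*\in\Uad$ along a subsequence. Apply Lemma~\ref{key} with $u=T^{\eps_k}(\phi_k)$ and $v=T^\eps(\phi^*)$. The bounded function $m$ does not depend on $k$, so $m(\phi_k-\phi^*)\rightharpoonup0$ in $L^2(\Omega)$. By (F2) and (F1),
\begin{equation}\label{states}
T^{\eps_k}(\phi_k)\to T^\eps(\phi^*)\quad\text{strongly in }H^1(\Omega).
\end{equation}
Weak convergence also gives $\|\phi_k\|^2=\|\phi^*\|^2+\|\phi_k-\phi^*\|^2+o(1)$. Therefore, for every $\psi\in\Uad$,
\begin{equation}\label{chain}
\begin{split}
J^\eps(\phi^*)+\frac\lambda2\|\phi_k-\phi^*\|^2
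&=J^{\eps_k}(\phi_k)+o(1)\\
&\le J^{\eps_k}(\psi)+o(1)=J^\eps(\psi)+o(1).
\end{split}
\end{equation}
The last equality is trivial in case (i) and follows from \eqref{lip} in case (ii). Dropping the second term on the left shows that $\phi^*$ minimizes $J^\eps$. Taking $\psi=\phi^*$ shows that $\phi_k\to\phi^*$ strongly in $L^2(\Omega)$. With \eqref{states}, this proves both statements.
\end{proof}

\subsection{The optimality system}
Let $\eps>0$. In this subsection only, we assume as in \cite{BK} the symmetry $\chi^\eps(t)+\chi^\eps(-t)=1$. Then \eqref{reg} reads
\[
-\Delta u+\beta(u)=\phi,\qquad \beta(t)=f_+\chi^\eps(t)-f_-\chi^\eps(-t).
\]
We suppress the dependence of $\beta$ on $x$. Its derivatives $\beta'\ge0$ and $\beta''$ with respect to $t$ are bounded. The Lipschitz bound in \eqref{lip} is enough to derive the first-order conditions, without the implicit function theorem.

\begin{proposition}\label{kkt}
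Let $\eps>0$, let $\chi^\eps$ be symmetric in the above sense, and let $(\phi,u)$ be an optimal pair of $(P^\eps)$. Then the unique solution $p\in H^1_0(\Omega)$ of
\begin{equation}\label{adj}
-\Delta p+\beta'(u)\,p=u-z
\end{equation}
satisfies
\begin{equation}\label{vi}
(p+\lambda\phi,\psi-\phi)\ge0\qquad\text{for all }\psi\in\Uad .
\end{equation}
Equivalently, $\phi=\min\big(f_+,\max(-f_-,-p/\lambda)\big)$. If $f_\pm$ are Lipschitz, then $\phi\in H^1_0(\Omega)$.
\end{proposition}

\begin{proof}
Equation \eqref{adj} is uniquely solvable by the Lax--Milgram lemma. Fix $\psi\in\Uad$, and put $h=\psi-\phi$ and $w_t=T^\eps(\phi+th)-u$ for $0<t\le1$. Then $\|w_t\|=O(t)$ by \eqref{lip}, and
\[
-\Delta w_t+\beta'(u)w_t=th-r_t,\qquad r_t=\beta(u+w_t)-\beta(u)-\beta'(u)w_t .
\]
Testing this equation with $p$, and \eqref{adj} with $w_t$, gives $(u-z,w_t)=(p,th-r_t)$. The bounds on $\beta'$ and $\beta''$ give $|r_t|\le C_\eps|w_t|\min(1,|w_t|)$. Since $w_t\to0$ in measure, dominated convergence yields
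\[
|(p,r_t)|\le C_\eps\|w_t\|\,\big\|p\min(1,|w_t|)\big\|=o(t).
\]
Consequently
\begin{align*}
0\le J^\eps(\phi+th)-J^\eps(\phi)&=(u-z,w_t)+\lambda t(\phi,h)+O(t^2)\\
&=t\,(p+\lambda\phi,h)+o(t),
\end{align*}
which proves \eqref{vi}. That inequality says that $\phi$ is the $L^2$ projection of $-p/\lambda$ onto $\Uad$, and this projection is the stated truncation. If $f_\pm$ are Lipschitz, then $\phi\in H^1(\Omega)$ and $|\phi|\le|p|/\lambda$, so $\phi\in H^1_0(\Omega)$.
\end{proof}

\begin{remark}
In \cite[Proposition 4.7]{BK}, inequality \eqref{vi} is printed with $\psi$ in place of $\psi-\phi$. The correction is necessary. For $f_\pm=1$ the printed form forces $p=-\lambda\phi$, so $|p|\le\lambda$. The states are bounded in $L^2(\Omega)$ by \eqref{lip}. For a fixed non-zero test function $\eta$, equation \eqref{adj} would then bound $(z,\eta)$ independently of $z$, which is impossible.
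\end{remark}

\subsection{Non-uniqueness of optimal pairs}
Tracking problems with nonlinear state equations are known to admit several minimizers for suitable targets, see Pighin \cite{Pi} and Christof and Hafemeyer \cite{CH}. The next example satisfies all the hypotheses of \cite{BK}. As in \cite{Pi}, a symmetry of the data produces a second minimizer from a non-symmetric one.

\begin{proposition}\label{nonunique}
Let $\Omega=(-2,2)$, $f_\pm=5$, $g(x)=5x/2$ and $\lambda>0$. There is $z\in C_c^\infty(\Omega)$ such that $(P)$, and $(P^\eps)$ for all sufficiently small $\eps>0$, have at least two optimal pairs. For these data, the passage to a subsequence in Theorem~\ref{main}(ii) cannot be omitted.
\end{proposition}

\begin{proof}
Choose an odd $\eta\in C_c^\infty(-1,1)$ with $\eta\ge0$ on $(0,1)$ and $\int_0^1\eta\,dx>25(1+\lambda)$. Put $z=-\eta''$. The reflection $(R\phi)(x)=-\phi(-x)$ preserves $\Uad$ and fixes $g$ and $z$. Uniqueness of states gives $T^\eps(R\phi)=RT^\eps(\phi)$, and hence $J^\eps(R\phi)=J^\eps(\phi)$, for all $\eps\ge0$. We claim that no minimizer of $J$ is odd. For $u=T(\phi)$, integration by parts gives
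\begin{equation}\label{expand}
J(\phi)-\frac12\|z\|^2=\frac12\|u\|^2+\frac\lambda2\|\phi\|^2+(\eta,u'').
\end{equation}

If $\phi$ is odd, then so is $u$. Thus $u(0)=0$, while $u(2)=5$. By \eqref{state}, $u$ is concave on every interval on which it is negative, so $u\ge0$ on $(0,2)$. By \eqref{state} again, $u''\ge0$ there. Hence $(\eta,u'')=2\int_0^1\eta u''\,dx\ge0$, and \eqref{expand} is non-negative.

On the other hand, the admissible control $\phi=5-2\chi_{(-1,0)}$ has the state
\[
u(x)=
\left\{
\begin{array}{ll}
-5(x+1)^2 & \text{on }[-2,-1],\\
(x+1)^2 & \text{on }[-1,0],\\
1+2x & \text{on }[0,2].
\end{array}
\right.
\]
Indeed, this function is $C^1$, has the right boundary values, and solves \eqref{state} on each of the three intervals. Since $|u|\le5$ and $|\phi|\le5$, the quantity \eqref{expand} is at most $50(1+\lambda)-2\int_0^1\eta\,dx<0$. This proves the claim.

The odd functions form a closed subspace of $L^2(\Omega)$. By Theorem~\ref{main}(ii), no minimizer of $J^\eps$ is odd when $\eps$ is sufficiently small. For such $\eps$, and for $\eps=0$, the reflection of a minimizer is therefore a different minimizer.

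Finally, take $\eps_k\to0$ and minimizers $\phi_k$ of $J^{\eps_k}$ that converge to a minimizer $\phi^*$ of $J$. Replacing every second $\phi_k$ by $R\phi_k$ gives a sequence of minimizers with the two distinct limit points $\phi^*$ and $R\phi^*$.
\end{proof}

\section{Conclusion}
Estimate \eqref{est} covers the two-phase membrane equation and its regularizations together. For $\lambda>0$ it reduces the existence of optimal pairs, and their strong convergence along a subsequence, to the single computation \eqref{chain}. The argument does not use uniqueness of the optimal pair. Proposition~\ref{nonunique} shows that neither uniqueness nor convergence of the whole sequence can be added to the theorem without further assumptions.

\renewcommand{\refname}{REFERENCES}
\begin{thebibliography}{99}

\bibitem{Ba} V. Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman, Boston, 1984.

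\bibitem{Bo} F. Bozorgnia, \emph{Perturbation formula for the two-phase membrane problem}, Adv. Difference Equ. (2011), Article 19.

\bibitem{BK} F. Bozorgnia and V. Kungurtsev, \emph{Optimal control of two-phase membrane problem}, arXiv:2405.10704.

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{CH} C. Christof and D. Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

\bibitem{DR} J. C. De los Reyes, \emph{Optimal control of a class of variational inequalities of the second kind}, SIAM J. Control Optim. 49 (2011), 1629--1658.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

\bibitem{Gw} J. Gwinner, \emph{An optimization approach to parameter identification in variational inequalities of second kind -- II}, arXiv:2012.15261.

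\bibitem{HS} H. Hechaichi and M. Sofonea, \emph{Analysis and control of a nonlinear boundary value problem}, Nonlinear Anal. Model. Control 22 (2017), 841--860.

\bibitem{HHZ} H. Huang, W. Han and J. Zhou, \emph{The regularization method for an obstacle problem}, Numer. Math. 69 (1994), 155--166.

\bibitem{MW} C. Meyer and M. Weymuth, \emph{A priori error analysis for an optimal control problem governed by a variational inequality of the second kind}, arXiv:2011.12199.

\bibitem{PSU} A. Petrosyan, H. Shahgholian and N. Uraltseva, \emph{Regularity of Free Boundaries in Obstacle-Type Problems}, Grad. Stud. Math. 136, Amer. Math. Soc., Providence, 2012.

\bibitem{Pi} D. Pighin, \emph{Nonuniqueness of minimizers for semilinear optimal control problems}, arXiv:2002.04485.

\end{thebibliography}

\end{document}
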